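\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\cov{{\rm cov}}
\def\Var{{\rm Var}}
\def\Lip{{\rm Lip}}
\def\med{{\rm med}}
\def\be{\begin{equation}}
\def\en{\end{equation}}

\begin{document}

\title[Dimension-free covariance representations]
{Bounded Stein kernels and dimension-free \\
covariance representations for product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A product of probability measures on the line is shown to satisfy the Gaussian
covariance identity, with random signs inserted in the scalar product of the
gradients, if and only if the H\"offding marginal of each factor is dominated
by a multiple of that factor. For measures with densities, this means that
the Stein kernels are bounded. In every dimension, the best constant in the
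identity equals the largest one-dimensional constant up to an absolute factor.
For absolutely continuous factors on complete Riemannian manifolds, we prove
that the associated $L^1$--$L^\infty$ covariance inequality, taken together
with Cheeger's inequality, tensorizes up to an absolute factor.
\end{abstract}

\maketitle

\section{{\bf H\"offding's formula in several variables}}

\noindent
Let $\mu$ be a probability measure on $\R$ with distribution function $F$.
H\"offding's formula \cite{H, B-D1} reads
\be
\cov_\mu(u,v) = \iint u'(x)v'(y)\,H(x,y)\,dx\,dy, \qquad
H(x,y) = F(x\wedge y)\,(1-F(x\vee y)).
\en
It holds when $u'$ and $v'$ are continuous and compactly supported. If $\mu$ has
finite variance, it holds on the class $C_b^1$ of bounded functions with
bounded continuous first derivatives. The two marginals of the measure
$H\,dx\,dy$ are both equal to
$$
\Lambda(dx) = h(x)\,dx, \qquad h(x) = \int H(x,y)\,dy,
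$$
and $\Lambda(\R)$ is the variance of $\mu$. Put
$$
c(\mu) = \inf\{c\ge 0:\ \Lambda\le c\mu\}\in[0,\infty].
$$
If $\mu$ has a density $p$, then $h/p$ is its Stein kernel, and $c(\mu)$ is the
essential supremum of this ratio (with $0/0=0$).

The standard Gaussian measure on $\R^n$ satisfies
\be
\cov_\mu(u,v) = \iint \langle\nabla u(x),\nabla v(y)\rangle\,d\lambda(x,y)
\en
with a probability measure $\lambda$ whose marginals are $\mu$, cf.\ \cite{H-P}.
It is this property of the marginals that turns (1.2) into dimension-free
inequalities. Bobkov, G\"otze and Houdr\'e \cite{B-G-H} showed that, for $n\ge2$,
only Gaussian measures satisfy (1.2) with a finite $\lambda$.
Bobkov and Duggal \cite{B-D1} suggested looking for variants of (1.2) that cover
more distributions, and asked for mixing measures whose marginals are multiples
of $\mu$. They described such measures for periodic functions of one variable,
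and constructed one for the uniform distribution on the sphere \cite{B-D2}.

We keep the requirement on the marginals and insert a contraction in the scalar
product. By a coupling of $\mu$ we mean a probability measure with both
marginals equal to $\mu$.

\vskip4mm
{\bf Definition.} A probability measure $\mu$ on $\R^n$ has a covariance
representation with constant $c\in[0,\infty)$, if there are a coupling $\pi$ of $\mu$ and
a Borel matrix function $K$, of operator norm at most $1$, such that for all
$u,v\in C_b^1(\R^n)$,
\be
\cov_\mu(u,v) = c\iint \langle K(x,y)\nabla u(x),\nabla v(y)\rangle\,d\pi(x,y).
\en

\vskip2mm
{\bf Question.} Which product measures have such a representation, and how
does the constant depend on the dimension?

\vskip4mm
Here is the answer. Throughout, $C$ denotes an absolute constant, which may
change from line to line.

\vskip4mm
{\bf Theorem 1.1.} {\sl Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product of
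probability measures on the real line, and let $c_*=\max_i c(\mu_i)$. If
$c_*<\infty$, then $\mu$ has a covariance representation with constant $Cc_*$
and with diagonal $K$. Conversely, every covariance representation of $\mu$
has constant at least $c_*$.}

\vskip4mm
A number in $[-1,1]$ is the mean of a random sign. Hence, if $c_*<\infty$, there are
random vectors $X,Y$, each with law $\mu$, and random signs
$\varepsilon_i$, all defined on one probability space, such that
$$
\cov_\mu(u,v) = Cc_*\,\E\sum_{i=1}^n\varepsilon_i\,\partial_iu(X)\,\partial_iv(Y)
\qquad {\rm for\ all}\ u,v\in C_b^1(\R^n).
$$

Applying (1.1) to one coordinate at a time gives a known identity with
a separate mixing measure for each coordinate; see Bonnefont, Hillion and
Saumard \cite{B-H-S}. Adding these measures yields (1.3) with the constant
$c(\mu_1)+\dots+c(\mu_n)$. Theorem 1.1 replaces the sum by the maximum.

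Dimension-free representations are also available for Lipschitz images of
the Gaussian measure, by the chain rule in (1.2). Related covariance estimates
have been obtained from commutation relations for semigroups \cite{A-H} and from
strong log-concavity \cite{C-C-L}. Theorem 1.1 needs no smoothness or
convexity, and it covers measures that fail the logarithmic Sobolev
inequality.

Section 2 gives consequences and states our second result, in which the
factors have arbitrary dimension. Theorem 1.1 is proved in Sections 3--6,
and the second result in Sections 7--8.

\section{{\bf Covariance inequalities}}

{\bf Corollary 2.1.} {\sl Let $\mu$ be as in Theorem $1.1$, with $0<c_*<\infty$,
and let $c=Cc_*$. If $1\le p\le\infty$ and $\frac1p+\frac1q=1$, then
\be
|\cov_\mu(u,v)|\le c\,\|\nabla u\|_{L^p(\mu)}\,\|\nabla v\|_{L^q(\mu)},
\qquad u,v\in C_b^1(\R^n),
\en
where gradients are measured in the Euclidean norm. Moreover, every
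$1$-Lipschitz function $f$ with $\mu$-mean zero satisfies
\be
\mu\{f\ge r\}\le \frac{e^{-r^2/2c}}{r}\int f_+\,d\mu,\qquad r>0.
\en
}

{\bf Proof.} The first claim is H\"older's inequality in (1.3). For the second we
follow the Gaussian argument of \cite{B-G-H}. By approximation, let $f\in C_b^1$.
Put $G(r)=\int_{\{f>r\}}f\,d\mu$, and let $P$ be the law of $f$.
Applying (2.1) with $p=1$, $v=f$ and $u=g(f)$, where $g$ is non-decreasing, we get
$G(r)\,dr\le cP(dr)$. Since $-dG(r)=rP(dr)$, the function $G(r)e^{r^2/2c}$
is non-increasing for $r\ge0$. This gives (2.2).
\qed

\vskip4mm
For $n=1$, the bound (2.2) with $c=c(\mu)$ is due to Saumard \cite{S}.

\vskip4mm
{\bf Example.} Let $p(x)=w(|x|)e^{-x^2/2}$ be a probability density, where $w$
is any non-increasing function. By Proposition 4.1 of \cite{B-D1},
$$
h(x)=\int_{|x|}^\infty yp(y)\,dy\le p(x).
$$
So all products of such measures satisfy (1.3) with one absolute constant.

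Now take $w(x)$ proportional to $\exp(-\lfloor x\rfloor^3)$, and let
$f=\min((x-k)_+,1)$ for a large integer $k$. Then $\int f'^2d\mu\le p(k)/k$ and
$\int f^2d\mu\ge p(k)/(Ck^3)$. By Jensen's inequality,
$$
{\rm Ent}_\mu(f^2)\ge\log\frac1{\mu((k,\infty))}\int f^2d\mu
\ge (k^3-C)\int f^2d\mu.
$$
Thus ${\rm Ent}_\mu(f^2)/\int f'^2d\mu\to\infty$. This measure satisfies no
logarithmic Sobolev inequality, and therefore is not a Lipschitz image of a
Gaussian measure.

\vskip4mm
Let now $\mu$ be a probability measure on a complete connected Riemannian
manifold, absolutely continuous with respect to the volume. For bounded
Lipschitz functions $u,v$, consider the endpoint form of (2.1),
\be
|\cov_\mu(u,v)|\le c\,\Lip(v)\int|\nabla u|\,d\mu,
\en
together with Cheeger's inequality on the same length scale,
\be
\int|u-\med(u)|\,d\mu\le\sqrt c\int|\nabla u|\,d\mu.
\en
Here $\med(u)$ is a median of $u$ under $\mu$.

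\vskip4mm
{\bf Theorem 2.2.} {\sl Let $\mu_1,\dots,\mu_n$ be absolutely continuous
probability measures on complete connected Riemannian manifolds, each
satisfying $(2.3)$ and $(2.4)$ with constant $c$. Then
$\mu_1\otimes\dots\otimes\mu_n$ satisfies both inequalities with constant $Cc$
on the Riemannian product.}

\vskip4mm
The new assertion is (2.3). The tensorization of (2.4) is the theorem of
Bobkov and Houdr\'e \cite{B-H}, which we shall use: if all factors satisfy (2.4),
then so does the product, with $2\sqrt6\,\sqrt c$ in place of $\sqrt c$.

By Kantorovich duality, (2.3) says that
$W_1(f\mu,\mu)\le c\int|\nabla f|\,d\mu$ for probability densities $f$.
It is thus an $L^1$ version of the transport-information inequalities of
Guillin, L\'eonard, Wu and Yao \cite{G-L-W-Y}. Their quadratic inequality
tensorizes because the squared distance and the Fisher information are sums
over the coordinates. Neither side of the $L^1$ inequality has this structure.

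\section{{\bf Paths of couplings}}

\noindent
The Gaussian identity is proved by interpolating between the independent
and the identical coupling. We isolate what is needed from such an interpolation.

For $\mu$ on $\R$, write $\Pi=\mu\otimes\mu$, and let $\Delta$ be the image
of $\mu$ under $x\mapsto(x,x)$. We identify an integrable function on the plane
with the measure of which it is the density. Say that a finite signed measure
$\rho$ on $\R^2$ has {\it flux} $j\in L^1(\R^2)$, if
$$
\iint u(x)v(y)\,d\rho(x,y)=\iint u'(x)v'(y)\,j(x,y)\,dx\,dy,
\qquad u,v\in C_b^1(\R).
$$
By (1.1), $\Delta-\Pi$ has flux $H$ when $\mu$ has finite variance.

\vskip4mm
{\bf Definition.} A path with speed $k\in L^1(0,T)$ is a family of couplings
of $\mu$ of the form
$$
\pi_t=\pi_0+\int_0^t\rho_s\,ds,\qquad 0\le t\le T,
$$
where $\int_0^T\|\rho_s\|_{\rm TV}\,ds<\infty$, and where the measures $\rho_s$
have jointly measurable fluxes $j_s$ such that $|j_s|\le k(s)\,\pi_s$ as measures.

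\vskip4mm
Paths can be reversed and concatenated.

\vskip4mm
{\bf Lemma 3.1.} {\sl Suppose that each $\mu_i$ has a path $(\pi_t^i)$ from
$\Pi$ to $\Delta$, with the same $T$ and the same speed $k$. Then
$\mu=\mu_1\otimes\dots\otimes\mu_n$ satisfies $(1.3)$ with diagonal $K$ and
$c=\int_0^Tk(t)\,dt$.}

\vskip4mm
{\bf Proof.} The measure $\pi_t=\otimes_i\pi_t^i$ is a coupling of $\mu$, and
$$
\pi_T-\pi_0=\sum_{i=1}^n\int_0^T\rho_t^i\otimes\bigotimes_{l\ne i}\pi_t^l\ dt.
$$
Indeed, on product sets this is the product rule for absolutely continuous
functions. Integrate $u(x)v(y)$, and use the definition of the flux in the
variables $(x_i,y_i)$. This gives
$$
\cov_\mu(u,v)=\sum_{i=1}^n\iint\partial_iu(x)\,\partial_iv(y)\,d\kappa_i,
\qquad \kappa_i=\int_0^Tj_t^i\otimes\bigotimes_{l\ne i}\pi_t^l\ dt.
$$
All the measures $|\kappa_i|$ are dominated by the single measure
$\lambda=\int_0^Tk(t)\pi_t\,dt$, whose marginals are $c\mu$. Take
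$\pi=\lambda/c$ and $K_{ii}=d\kappa_i/d\lambda$.
\qed

\vskip4mm
The main work is therefore one-dimensional.

\vskip4mm
{\bf Proposition 3.2.} {\sl There exist $T>0$ and $k\in L^1(0,T)$ such that every
probability measure on $\R$ with $c(\mu)\le\frac12$ has a path from $\Pi$
to $\Delta$ with speed $k$.}

\vskip4mm
The straight segment from $\Pi$ to $\Delta$ has flux $H$, but in general its points
do not dominate a multiple of $H$. So we first build up a multiple of
$H$ inside $\Pi$, do the same inside $\Delta$, and join the two resulting
couplings by a segment. The building has to be gradual, in order that the part of
$H$ already present dominates the flux needed to add more.

\section{{\bf H\"offding's kernels with dominated marginals}}

\noindent
Assume that $2\Lambda\le\mu$ and, after a translation, that $0$ is a median
of $\mu$. Put $S=\min(F,1-F)$, $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and
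$$
\sigma=\int S(x)\,dx=\int|x|\,d\mu(x).
$$
The variance of $\mu$ is at most $\frac12$, so $\sigma\le1$. From the definition of $H$,
\be
S(x)S(y)\le H(x,y)\le\min(S(x),S(y)).
\en
For $x>0$ we have $h(x)\ge\int_0^xH(x,y)\,dy\ge xS(x)/2$, so that
$\mu(dx)\ge xS(x)\,dx$ on $(0,\infty)$. Together with the symmetric bound,
this shows that
\be
(1-F(x))\,e^{x_+^2/2}\ \ {\rm is\ non\mbox{-}increasing},\qquad
F(x)\,e^{x_-^2/2}\ \ {\rm is\ non\mbox{-}decreasing}.
\en

Let $I$ be the closed interval with endpoints $\inf\{F\ge\frac14\}$ and
$\inf\{F>\frac34\}$. It contains $0$, and $\mu(I)\ge\frac12$.
Fluxes matter only almost everywhere, so in pointwise bounds we exclude
the endpoints of $I$. With this convention, for $y\in I$ and all $x$,
\be
S(y)\ge\tfrac14,\qquad H(x,y)\ge\tfrac14S(x),\qquad h(y)\ge\tfrac14\sigma.
\en
In particular, the length of $I$ satisfies $|I|\le4\sigma$.

Let $\nu$ be the normalized restriction of $\mu$ to $I$, so that $\nu\le2\mu$,
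and put
$$
\chi_x(x')=1_{\{x'>x\}}-\nu((x,\infty)).
$$
Then $|\chi_x|\le1$ and
\be
u(x')-\int u\,d\nu=\int\chi_x(x')\,u'(x)\,dx.
\en
If $x\notin I$, then $|\chi_x|$ is the indicator of the half-line that starts
at $x$ and does not meet $I$.

\vskip4mm
{\bf Lemma 4.1.} {\sl Let $\Gamma=(I\times\R)\cup(\R\times I)$. Then
$$
\iint_\Gamma|\chi_x(x')\chi_y(y')|\,H(x',y')\,dx'dy'
\le128\,\min\big(h(x)h(y),\,H(x,y)\big).
$$
}

{\bf Proof.} Put $N(x)=\int|\chi_x(x')|S(x')\,dx'$. We claim that
$N\le4\min(S,h)$. On $I$ this follows from $N\le\sigma\le1$ and (4.3).
To the right of $I$ we have $N(x)=\int_x^\infty S$. This is at most $2S(x)$
by (4.2), and at most $2h(x)$ because $H(x,x')\ge S(x')/2$ for $x'>x$.
The left side is symmetric.

By (4.1), the integral over $\R\times I$ is at most $|I|\,1_I(y)N(x)$. By (4.3),
this is bounded both by $64\,h(x)h(y)$ and by $64\,H(x,y)$. The same holds for
$I\times\R$.
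\qed

\vskip4mm
For a point $(x,y)$, write
\be
a={\rm dist}(x,I),\quad b={\rm dist}(y,I),\quad m=a\wedge b,\quad M=a\vee b.
\en
Primed letters refer to the point $(x',y')$.

\vskip4mm
{\bf Lemma 4.2.} {\sl If $(x',y')\notin\Gamma$ and $\chi_x(x')\chi_y(y')\ne0$, then
$a'\ge a$, $b'\ge b$, and
$$
H(x',y')\le8\,H(x,y)\,e^{-(M'^2-M^2)/2}.
$$
}

{\bf Proof.} Suppose that $z\notin I$ and $\chi_x(z)\ne0$, or that $z\notin I$ and $x\in I$.
Then ${\rm dist}(z,I)\ge a$, and
\be
S(z)\le2S(x)\,e^{-({\rm dist}(z,I)^2-a^2)/2}.
\en
For $x\notin I$, this follows from (4.2) and $0\in I$. For $x\in I$, use
$S(z)\le\frac12e^{-z^2/2}$ and $S(x)\ge\frac14$.

If $x'$ and $y'$ lie on opposite sides of $I$, then $H(x',y')=S(x')S(y')$.
Apply (4.6) to both factors, and then use (4.1) and
$a'^2-a^2+b'^2-b^2\ge M'^2-M^2$.

If they lie on the same side, assume by symmetry that $M=a$. Let $z$ be
whichever of $x',y'$ is farther from $I$. Then
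$$
H(x',y')\le S(z)\le2S(x)\,e^{-(M'^2-M^2)/2}.
$$
The point $y$ lies either in $I$ or between $I$ and $x$. In both cases
$H(x,y)\ge S(x)/4$.
\qed

\section{{\bf Two families of multipliers}}

\noindent
The estimates of this section do not involve $\mu$. For $m,M\ge0$ and
$0<t\le4$, put
$$
\Phi_t(m,M)=\exp\Big\{-(1+M)\Big(\frac mt-\frac{1+M}4\Big)_+\Big\}.
$$
This function is non-decreasing in $t$. It equals $1$ if $m=0$, and tends
to $0$ as $t\to0$ if $m>0$. Also, $\Phi_4(m,M)=1$ for $m\le M$.

\vskip4mm
{\bf Lemma 5.1.} {\sl For $m,M\ge0$ and $0<t\le4$,
$$
\int_M^\infty\!\int_m^\infty\partial_t\Phi_t(r,s)\,e^{-s^2/2}\,dr\,ds
\le C\,\Phi_t(m,M)\,e^{-M^2/2}.
$$
}

{\bf Proof.} Write $R=1+s$ and $r_0=\max(m,tR/4)$. Then
$$
\int_m^\infty\partial_t\Phi_t(r,s)\,dr
=\int_{r_0}^\infty\frac{Rr}{t^2}\,e^{-Rr/t+R^2/4}\,dr
=\Big(\frac{r_0}t+\frac1R\Big)\,\Phi_t(m,s).
$$
The function $g(s)=\Phi_t(m,s)e^{-s^2/2}$ is locally Lipschitz, and almost everywhere
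$$
-\frac{g'(s)}{g(s)}=s+\Big(\frac mt-\frac R2\Big)1_{\{m>tR/4\}}
\ \ge\ \frac{r_0}t+\frac{s-1}2.
$$
Dropping the term $r_0/t$, we get $\int_M^\infty g\le Cg(M)$. Keeping it, we get
$(r_0/t+1/R)\,g\le-g'+\frac32g$. Integrate the last inequality over $s>M$.
\qed

\vskip4mm
For $y<x$ and $0<t\le8$, put
$$
V=x_+^2+y_-^2,\qquad
\psi_t(x,y)=\exp\Big\{-\Big(\frac{(x-y)^2}t-\frac V4\Big)_+\Big\}.
$$
This function is also non-decreasing in $t$, and tends to $0$ as $t\to0$.
Since $(x-y)^2\le2V$, we have $\psi_8=1$.

\vskip4mm
{\bf Lemma 5.2.} {\sl For $y<x$ and $0<t\le8$, with $V'$ the value of $V$ at $(x',y')$,
$$
\iint_{x'>x,\ y'<y}\partial_t\psi_t(x',y')\,e^{-V'/2}\,dx'dy'
\le\frac C{\sqrt t}\ \psi_t(x,y)\,e^{-V/2}.
$$
}

{\bf Proof.} Put $z=(x'-y')/\sqrt t$ and $z_0=\max\big((x-y)/\sqrt t,\sqrt V/2\big)$.
Then $\psi_t(x,y)e^{-V/2}=e^{-z_0^2-V/4}$. By convexity, in the region of integration
\be
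V'-V\ge2x_+(x'-x)+2y_-(y-y')\ge0.
\en
The integrand vanishes unless $z^2>V'/4$. In that case $z>z_0$, and the integrand
equals $t^{-1}z^2e^{-z^2-V'/4}$. In the coordinates $(z,x')$, the integral is
therefore at most
$$
\frac{e^{-V/4}}{\sqrt t}\int_{z_0}^\infty z^2e^{-z^2}\ell(z)\,dz,
\qquad \ell(z)=\int_x^{y+z\sqrt t}e^{-(V'-V)/4}\,dx'.
$$
It remains to bound the integral over $z$ by $Ce^{-z_0^2}$.

If $z_0=(x-y)/\sqrt t$, this follows from $\ell(z)\le\sqrt8\,(z-z_0)$.
If $z_0\le1$, it follows from $\ell(z)\le\sqrt8\,z$. In the remaining case
$z_0=\sqrt V/2>1$, and (5.1) gives
$$
\ell(z)\le\frac2{\max(x_+,y_-)}\le\frac{\sqrt2}{z_0}.
$$
We conclude by using $\int_{z_0}^\infty z^2e^{-z^2}dz\le Cz_0e^{-z_0^2}$.
\qed

\section{{\bf Proof of Theorem 1.1}}

\noindent
We first prove Proposition 3.2, in the setting of Section 4. For Borel
functions $\varphi,\psi$ with values in $[0,1]$, where $\psi$ is symmetric, define
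\begin{align*}
A[\varphi]&=\Pi+\frac14\iint(\delta_{x'}-\nu)\otimes(\delta_{y'}-\nu)\
(\varphi H)(x',y')\,dx'dy',\\
B[\psi]&=\Delta-\frac14\iint_{y'<x'}(\delta_{x'}-\delta_{y'})\otimes
(\delta_{x'}-\delta_{y'})\ (\psi H)(x',y')\,dx'dy'.
\end{align*}
Both measures have marginals $\mu$. The marginals of $\frac14\varphi H$ and
$\frac14\psi H$ are at most $\mu/8$, and $\nu\le2\mu$. Expanding the tensor
products, we obtain
\be
A[\varphi]\ge\tfrac12\,\Pi+\tfrac14\,\varphi H,\qquad B[\psi]\ge\tfrac14\,\psi H.
\en
So both are couplings of $\mu$. By (4.4) and the fundamental theorem of calculus,
the fluxes of $A[\varphi]-\Pi$ and of $B[\psi]-\Delta$ at $(x,y)$ are, respectively,
\be
\frac14\iint\chi_x(x')\chi_y(y')\,\varphi H\,dx'dy',\qquad
-\frac14\iint_{x'>x\vee y,\ y'<x\wedge y}\psi H\,dx'dy'.
\en
Fubini's theorem applies here, since $H$ has Gaussian decay by (4.1)--(4.2).
For the same reason, (6.2) may be used for the time derivatives of the multipliers
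below. These multipliers are monotone in $t$, so the total variation condition in
the definition of a path follows from $\iint H<\infty$.

\vskip2mm
{\bf Step 1.} Join $\Pi$ to $A[1_\Gamma]$ by $A[t1_\Gamma]$, $0\le t\le1$.
By Lemma 4.1, the flux of the time derivative is at most $32\,h(x)h(y)$ in absolute
value. By (6.1), each of these couplings dominates $\frac12\Pi\ge2h(x)h(y)$.
So this path has speed $16$.

\vskip2mm
{\bf Step 2.} In the notation (4.5), put $\varphi_t(x,y)=\Phi_t(m,M)$. Then
$A[\varphi_t]$, $0\le t\le4$, joins $A[1_\Gamma]$ to $A[1]$. The flux $j_t$ of the time
derivative is the first expression in (6.2), with $\partial_t\varphi_t$ in place of $\varphi$.
Note that $\partial_t\varphi_t=0$ on $\Gamma$. Outside $\Gamma$, the map
$(x',y')\mapsto(m',M')$ is a piecewise isometry and is at most eight-to-one.
Hence, by Lemmas 4.2 and 5.1,
$$
|j_t(x,y)|\le16\,H(x,y)\,e^{M^2/2}
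\int_M^\infty\!\int_m^\infty\partial_t\Phi_t(r,s)\,e^{-s^2/2}\,dr\,ds
\le C\,(\varphi_tH)(x,y).
$$
By (6.1), this path has speed $C$.

\vskip2mm
{\bf Step 3.} Extend $\psi_t$ by symmetry. Then $B[\psi_t]$, $0\le t\le8$, joins
$\Delta$ to $B[1]$. For $y'<y<x<x'$, the property (4.2) gives
$$
H(x',y')\le H(x,y)\,e^{-(V'-V)/2}.
$$
By (6.2) and Lemma 5.2, the flux of the time derivative satisfies
$|j_t|\le Ct^{-1/2}\psi_tH$. By (6.1), this path has the integrable speed $Ct^{-1/2}$.

\vskip2mm
{\bf Step 4.} Join $A[1]$ to $B[1]$ by a straight segment. Its time derivative is
$$
(\Delta-\Pi)+(B[1]-\Delta)-(A[1]-A[1_\Gamma])-(A[1_\Gamma]-\Pi).
$$
Each of the four terms has a flux bounded by $CH$ in absolute value. For the first
this is (1.1), and for the last it is Lemma 4.1. For the middle two, integrate the
bounds of Steps 3 and 2 over $t$. Every coupling on the segment dominates $H/4$, by
(6.1). So the segment has speed $C$.

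\vskip2mm
Follow the paths of Steps 1, 2 and 4, and then the path of Step 3 backwards.
The time intervals and the speeds do not depend on $\mu$. This proves
Proposition 3.2.

Now consider the product measure of Theorem 1.1. If $c_*=0$, it is a point mass.
If $0<c_*<\infty$, note that a dilation by $r$ multiplies both $c_*$ and the
constant in (1.3) by $r^2$. So we may assume that $c_*=\frac12$, and then
Proposition 3.2 and Lemma 3.1 give the representation.

Conversely, assume (1.3), and apply it to functions of the $i$-th coordinate.
Take $u'\ge0$ and $0\le v'\le1$ continuous and compactly supported. With $H_i$ the
kernel of $\mu_i$, formula (1.1) gives
$$
\iint u'(x)v'(y)H_i(x,y)\,dx\,dy\le c\int u'\,d\mu_i.
$$
Letting $v'\uparrow1$, we obtain $c(\mu_i)\le c$.
\qed

\section{{\bf Transport inequalities with a truncated cost}}

\noindent
We turn to the Riemannian setting of Theorem 2.2. For $\theta\ge1$, let
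$T_\theta$ be the optimal transport cost for the cost function $(d(x,y)\wedge\theta)^2$.
Since $d\wedge\theta$ is a metric, $\sqrt{T_\theta}$ satisfies the triangle
inequality. For a bounded Lipschitz function $f\ge0$, put
$$
J_\theta(f)=\int_{\{f>0\}}\min\Big(\frac{|\nabla f|^2}f,\ \theta\,|\nabla f|\Big)\,d\mu.
$$
We use Kantorovich duality, measurable selection of optimal couplings,
and the Hopf--Lax formula, for which we refer to \cite{V}.

\vskip4mm
{\bf Lemma 7.1.} {\sl Suppose that $\mu$ satisfies $(2.3)$ and $(2.4)$ with $c=1$.
Let $f$ be a bounded Lipschitz probability density with respect to $\mu$,
with $\inf f>0$. Then, for all $\theta\ge1$,
$$
T_\theta(f\mu,\mu)\le C\,J_\theta(f).
$$
}

We treat the large values of $f$ by a Hardy-type inequality and the rest by the
Poincar\'e inequality. This splitting was used by Liu \cite{L1} for the quadratic
cost. There the weight is the distance to a point, and the constant depends on its second moment.
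We use distances to level sets instead, which makes the constant absolute.

\vskip4mm
{\bf Proof.} Recall two standard consequences of (2.4) with $c=1$:
$$
\Var_\mu(u)\le4\int|\nabla u|^2d\mu,\qquad
\mu\{v\le\med(v)-r\}\le e^{-r}\quad(\Lip(v)\le1,\ r\ge0).
$$
All integrals without an indicated measure are taken over $\mu$.

\vskip2mm
{\bf Step 1.} Let $g\ge0$ be bounded and Lipschitz. Let $\rho$ be $1$-Lipschitz
with median $0$, and $0\le\rho\le\theta$. By (2.4), $\int\rho\le1$. Hence, by (2.3),
$$
\int g\rho^2=\cov_\mu(g\rho,\rho)+\int g\rho\int\rho
\le\int(\rho\,|\nabla g|+g+g\rho).
$$
Now $g\rho\le\frac14g\rho^2+g$ and
$\rho|\nabla g|\le\frac14g\rho^2+\min(|\nabla g|^2/g,\theta|\nabla g|)$, while
$\nabla g=0$ almost everywhere on $\{g=0\}$. Therefore
\be
\int g\rho^2\le2J_\theta(g)+4\int g.
\en

{\bf Step 2.} Suppose also that $\int g=1$. By duality, $T_\theta(g\mu,\mu)$ is the
supremum of $\int\alpha g-\int\beta$ over bounded Lipschitz functions with
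$\alpha(x)-\beta(y)\le(d(x,y)\wedge\theta)^2$.

For $0<s<1$, let $\beta_s$ be the $s$-quantile of $\beta$ under $\mu$, and put
$$
r_s(x)={\rm dist}(x,\{\beta\le\beta_s\})\wedge\theta.
$$
This function vanishes on a set of measure at least $s$, so
$\med(r_s)\le\log(1/s)$. With $\rho_s=(r_s-\med(r_s))_+$, we have
$$
\alpha\le\beta_s+r_s^2\le\beta_s+2\rho_s^2+2\log^2(1/s).
$$
Integrate over $g\mu$, apply (7.1), and then integrate over $s$. Since
$\int_0^1\beta_s\,ds=\int\beta$, we get
\be
T_\theta(g\mu,\mu)\le4J_\theta(g)+12.
\en

{\bf Step 3.} For every bounded probability density $1+w$,
\be
T_\theta((1+w)\mu,\mu)\le16\int w^2.
\en
Bounds of this kind are known \cite{J, L2}; we include a proof by the
Hamilton--Jacobi method of \cite{B-G-L}. For $\alpha,\beta$ as above, let
$Q_t(x)=\inf_y\,[\beta(y)+d(x,y)^2/t]$ and $Q_0=\beta$. Then $\alpha\le Q_1$.
The function $Q$ is Lipschitz in $(t,x)$, and
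$\partial_tQ_t=-\frac14|\nabla Q_t|^2$ almost everywhere. Put $b(t)=1-(1-t)^2$.
Since $1+b(t)w\ge(1-t)^2$, the Poincar\'e inequality gives
$$
\frac d{dt}\int Q_t\,(1+b(t)w)
\le4(1-t)\|\nabla Q_t\|_2\|w\|_2-\frac{(1-t)^2}4\|\nabla Q_t\|_2^2
\le16\,\|w\|_2^2.
$$
Integration over $0<t<1$ yields (7.3).

\vskip2mm
{\bf Step 4.} We claim that
\be
D:=\int(\sqrt f-1)^2\le18\,J_\theta(f).
\en
Let $m=\med(f)$, $r=|f-m|/(f+m)$ and $u=(f-m)\,r$. Then $u$ has median $0$,
$|u|=r^2(f+m)$, and $|\nabla u|\le3r|\nabla f|$. Since $r\le1\le\theta$,
$$
3r|\nabla f|\le\frac12\,r^2f+\frac92\min\Big(\frac{|\nabla f|^2}f,\theta|\nabla f|\Big).
$$
So (2.4) gives $\int|u|\le9J_\theta(f)$. Finally,
$$
D\le2\Var_\mu(\sqrt f)\le2\int(\sqrt f-\sqrt m)^2\le2\int|u|.
$$

{\bf Step 5.} Put $g=(\sqrt f-1)_+^2$, $\kappa=\int g\le D$, and $f_1=f-g\ge0$.
Then $J_\theta(g)\le J_\theta(f)$ and $|f_1-1|\le2|\sqrt f-1|$.
Leave the mass $f_1\mu$ in place and, if $\kappa>0$, apply (7.2) to $g/\kappa$. This gives
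$$
T_\theta(f\mu,(f_1+\kappa)\mu)\le4J_\theta(f)+12D.
$$
By (7.3), $T_\theta((f_1+\kappa)\mu,\mu)\le16\Var_\mu(f_1)\le64D$.
The triangle inequality and (7.4) complete the proof.
\qed

\section{{\bf Proof of Theorem 2.2}}

\noindent
Rescale the metrics so that $c=1$, and let $\mu=\mu_1\otimes\dots\otimes\mu_n$.

\vskip2mm
{\bf Step 1.} Let $f$ be a bounded Lipschitz probability density with respect to $\mu$,
with $\inf f>0$. We show that
\be
T_\theta(f\mu,\mu)\le C\theta\int|\nabla f|\,d\mu,\qquad\theta\ge1.
\en
We use the successive coupling of Marton and Talagrand (see \cite{T}), stopped
as in the proofs of weak-type inequalities for martingales.

Let $f_i(x_1,\dots,x_i)$ be the integral of $f$ over the last $n-i$ variables,
with $f_0=1$. Construct pairs $(X_i,Y_i)$ one after another. Given the
$\sigma$-field $\mathcal F_{i-1}$ generated by the earlier pairs, let $(X_i,Y_i)$ be a
$T_\theta$-optimal coupling of
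$$
\frac{f_i(X_1,\dots,X_{i-1},\,\cdot\,)}{f_{i-1}(X_1,\dots,X_{i-1})}\ \mu_i
\qquad{\rm and}\qquad\mu_i.
$$
Then $X$ has law $f\mu$, and $Y$ has law $\mu$. With $\nabla_i$ the gradient in the
$i$-th factor, put
$$
z_i=\frac{|\nabla_if|}f(X),\qquad \xi_i=\frac{|\nabla_if_i|}{f_i}(X),\qquad
w_i=\xi_i\wedge\theta,\qquad d_i=d(X_i,Y_i)\wedge\theta.
$$
Differentiation under the integral sign and Lemma 7.1 give, respectively,
\be
\xi_i\le\E\,(z_i\,|\,X_1,\dots,X_i),\qquad
\E\,(d_i^2\,|\,\mathcal F_{i-1})\le C\,\E\,(w_i\xi_i\,|\,\mathcal F_{i-1}).
\en

Let $e_i$ be the indicator of the event $\sum_{l<i}w_l^2\le\theta^2$. It is
determined by $X_1,\dots,X_{i-1}$. Since $w_i\le\theta$, we have
$\sum_ie_iw_i^2\le2\theta^2$. By the first inequality in (8.2) and Cauchy's inequality,
\be
\E\sum_ie_iw_i\xi_i\le\E\sum_ie_iw_iz_i
\le\sqrt2\,\theta\ \E\Big(\sum_iz_i^2\Big)^{1/2}
=\sqrt2\,\theta\int|\nabla f|\,d\mu.
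\en
Either all $e_i$ are equal to $1$, or $\sum_ie_iw_i^2>\theta^2$. In both cases
$$
(d(X,Y)\wedge\theta)^2\le\sum_ie_i\,(d_i^2+w_i^2).
$$
Take expectations. The second inequality in (8.2), the bound $w_i^2\le w_i\xi_i$,
and (8.3) give (8.1).

\vskip2mm
{\bf Step 2.} Let $v$ be bounded and $1$-Lipschitz, with median $0$. Let $g\ge0$ be
bounded and Lipschitz, vanishing on $\{v<\theta\}$ for some $\theta\ge1$. Then
\be
\theta\int g\,d\mu\le C\int|\nabla g|\,d\mu.
\en
Indeed, we may assume that $\int g\,d\mu=1$. Apply (8.1) to
$f=(g+\delta)/(1+\delta)$. For any coupling $(X,Y)$ of $f\mu$ and $\mu$,
$$
\P\{v(X)\ge\theta\}\ge\frac1{1+\delta},\qquad\P\{v(Y)\le0\}\ge\frac12.
$$
Hence $T_\theta(f\mu,\mu)\ge(\frac12-\delta)\,\theta^2$, and (8.4) follows as $\delta\to0$.

\vskip2mm
{\bf Step 3.} We finish by a dyadic truncation. For $l\ge1$, let $\eta_l$ be the
continuous function that vanishes outside $(2^{l-1},2^{l+1})$, equals $1$ at $2^l$,
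and is linear in between. Then
$$
\sum_l\eta_l\le1,\qquad\sum_l|\eta_l'|\le1\ \ {\rm a.e.},\qquad
t_+\le2+\sum_l2^l\eta_l(t).
$$
For a bounded Lipschitz function $w\ge0$, apply (8.4) with $g=w\,\eta_l(v)$ and
$\theta=2^{l-1}$, and sum over $l$. Doing the same for $-v$, we get
$$
\int w\,|v|\,d\mu\le C\int(|\nabla w|+w)\,d\mu.
$$
Take $w=|u-\med(u)|$. By the theorem of Bobkov and Houdr\'e,
$\int w\,d\mu\le C\int|\nabla u|\,d\mu$ and $\int|v|\,d\mu\le C$. Therefore
$$
|\cov_\mu(u,v)|\le\int w\,|v|\,d\mu+\int w\,d\mu\int|v|\,d\mu
\le C\int|\nabla u|\,d\mu.
$$
This is (2.3) for the product.
\qed

\vskip4mm
{\bf Remarks.} The converse part of Theorem 1.1 used only the case $p=1$ of (2.1).
So, for products of measures on the line, this single inequality implies the
identity (1.3), and hence (2.1) for all $p$, with the loss of an absolute factor.

The diagonal entries of $K$ in our construction may take both signs, and the
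absolute constants have not been optimized. For factors of dimension greater than
one, we have proved the tensorization of the inequalities (2.3)--(2.4) only.
We do not know whether the identity (1.3) tensorizes for such factors.

\begin{thebibliography}{G-L-W-Y}

\bibitem[A-H]{A-H} B. Arras and C. Houdr\'e. Covariance representations,
$L^p$-Poincar\'e inequalities, Stein's kernels and high dimensional CLTs.
arXiv:2204.01088.

\bibitem[B-D1]{B-D1} S. G. Bobkov and D. Duggal. H\"offding's kernels and periodic
covariance representations. arXiv preprint, March 2024.

\bibitem[B-D2]{B-D2} S. G. Bobkov and D. Duggal. Spherical covariance
representations. arXiv preprint, 2024.

\bibitem[B-G-L]{B-G-L} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of
Hamilton--Jacobi equations. J. Math. Pures Appl. 80 (2001), 669--696.

\bibitem[B-G-H]{B-G-H} S. G. Bobkov, F. G\"otze and C. Houdr\'e. On Gaussian and
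Bernoulli covariance representations. Bernoulli 7 (2001), 439--451.

\bibitem[B-H]{B-H} S. G. Bobkov and C. Houdr\'e. Isoperimetric constants for
product probability measures. Ann. Probab. 25 (1997), 184--205.

\bibitem[B-H-S]{B-H-S} M. Bonnefont, E. Hillion and A. Saumard. Covariance
inequalities for convex and log-concave functions. arXiv:2302.05208.

\bibitem[C-C-L]{C-C-L} E. A. Carlen, D. Cordero-Erausquin and E. H. Lieb. Asymmetric
covariance estimates of Brascamp--Lieb type and related inequalities for
log-concave measures. Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013), 1--12.

\bibitem[G-L-W-Y]{G-L-W-Y} A. Guillin, C. L\'eonard, L. Wu and N. Yao.
Transportation-information inequalities for Markov processes.
Probab. Theory Related Fields 144 (2009). arXiv:0706.4193.

\bibitem[H]{H} W. H\"offding. Masstabinvariante Korrelationstheorie.
Schr. Math. Inst. u. Inst. Angew. Math. Univ. Berlin 5 (1940).

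\bibitem[H-P]{H-P} C. Houdr\'e and V. P\'erez-Abreu. Covariance identities and
inequalities for functionals on Wiener and Poisson spaces.
Ann. Probab. 23 (1995), 400--419.

\bibitem[J]{J} B. Jourdain. Equivalence of the Poincar\'e inequality with a
transport-chi-square inequality in dimension one. arXiv:1206.5931.

\bibitem[L1]{L1} Y. Liu. A new characterization of quadratic
transportation-information inequalities. arXiv:1506.02489.

\bibitem[L2]{L2} Y. Liu. The Poincar\'e inequality and quadratic
transportation-variance inequalities. Electron. J. Probab. 25 (2020).

\bibitem[S]{S} A. Saumard. Weighted Poincar\'e inequalities, concentration
inequalities and tail bounds related to Stein kernels in dimension one.
arXiv:1804.03926.

\bibitem[T]{T} M. Talagrand. Transportation cost for Gaussian and other product
measures. Geom. Funct. Anal. 6 (1996), 587--600.

\bibitem[V]{V} C. Villani. Optimal Transport: Old and New. Springer, Berlin, 2009.

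\end{thebibliography}

\end{document}
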